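# Parallel Greedy Feature Construction: Machines, Local Steps, and Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy feature construction reaches excess squared error $O(1/n)$ with $n$ features, but each feature has to wait for the previous one. We study what is possible when $M$ machines, each holding the data, make $p$ calls to a feature-search oracle in each of $T$ passes and communicate only between passes. For an oracle that samples from a Gibbs distribution on a bounded dictionary $\mathcal D$, we give an algorithm whose excess loss over the convex hull of $\mathcal D$ is $O\big(1/(MpT)+\log^2|\mathcal D|/(pT^3)\big)$ for smooth convex losses. We also prove that every randomized black-box algorithm has squared error $\Omega\big(1/(MpT)+1/(pT^3)\big)$ on some dictionary of size polynomial in $MpT$. On such dictionaries, $\sqrt M$ passes are therefore necessary and, up to a logarithm, sufficient for a linear speed-up in oracle calls. For the squared loss and an oracle that only returns exact maximizers, we show that $\tilde O(\omega^2M)$ passes of at least logarithmic length suffice, where $\omega$ bounds the Gaussian width of the dictionary.

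## 1 Introduction

A linear model is only as good as its features, and a classical way to find good features is to fit them to residuals, one at a time. After $n$ steps, the squared error is within $O(1/n)$ of the best error in the convex hull of the dictionary [1, 10, 13]. Each step is an expensive non-convex search whose input depends on all earlier searches. Oglic and Gärtner [18] address this with a parallel scheme: $M$ machines perform $p$ greedy steps each, the features are pooled, and the process is repeated for $T$ passes. Their convergence theory covers only the sequential procedure. It leaves open whether $MpT$ features built in parallel can be worth as much as $MpT$ features built in sequence.

Existing methods offer two options. A single machine achieves error $O(1/(pT))$. Alternatively, all $Mp$ calls of a pass can be treated as one batch, and acceleration then gives error of order $1/(MpT)+1/T^2$ [11], or $1/(MpT)+1/T^3$ with the techniques of [5, 7, 8], up to logarithmic and dimension-dependent factors. The first option ignores the machines, and the second ignores that local calls can be adaptive. With the second, a linear speed-up for $n=MpT$ features needs about $n^{1/3}$ passes. In smooth stochastic convex optimization, the better of the two corresponding options is essentially optimal [19].

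We show that in feature construction the two gains multiply. If features can be sampled from a Gibbs distribution, the optimal worst-case squared error on dictionaries of polynomial size is, up to a squared logarithm,

$$\frac1{pT}\left(\frac1M+\frac1{T^2}\right).$$

Thus $T$ passes can make full use of about $T^2$ machines and no more, whatever the value of $p$. For a fixed finite dictionary, the number of passes sufficient for a linear speed-up does not depend on the accuracy. For example, if $M=p=T^2$, both existing options give error of order $T^{-3}$, whereas the optimum is $T^{-5}$ up to logarithms.

The upper bound holds for smooth convex losses on Banach spaces (Section 2.3). The same section gives a weaker bound for exact residual fitting with the squared loss, where the number of passes is again independent of the accuracy. We apply the main bound to learning with ridge features in Section 2.4 and present the algorithm in Section 2.5. Section 3 contains the lower bounds, and Section 4 discusses limitations and related work.

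## 2 Parallel greedy feature construction

We first fix the model and explain the idea. We then introduce the hypothesis classes, state the convergence and generalization results, and give pseudo-code. All proofs are in Appendix B. The letter $c$ denotes positive absolute constants.

### 2.1 Overview

Let the dictionary $\mathcal D$ be a bounded subset of a separable Banach space, and let $\mathcal E$ be a convex differentiable loss. The gain of a feature $g$ at an estimate $h$ is $G_h(g)=\langle-\nabla\mathcal E(h),g-h\rangle$. We assume that, for all $h\in\mathrm{co}(\mathcal D)$, $g\in\mathcal D$ and $\gamma\in[0,1]$,

$$\mathcal E(h+\gamma(g-h))\le\mathcal E(h)-\gamma G_h(g)+C\gamma^2/2\qquad\text{and}\qquad G_h(g)\le C.\tag{1}$$

For $\mathcal E(h)=\|y-h\|^2$, with $y$ and $\mathcal D$ in the unit ball of a Hilbert space, this holds with $C=8$.

Let $\pi$ be a prior distribution on $\mathcal D$. Given a bounded linear functional $\theta$, such as a vector of pseudo-labels, we consider two oracles:

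- $\mathrm{Exact}(\theta)$ returns a maximizer of $\langle\theta,g\rangle$ over $\mathcal D$, with a fixed measurable rule for ties.
- $\mathrm{Sample}(\theta)$ returns an independent draw from $\pi_\theta(dg)\propto e^{\langle\theta,g\rangle}\pi(dg)$.

**Definition 1.** *An $(M,p,T)$-algorithm knows $\mathcal E$ and accesses $\mathcal D$ only through oracle calls. In each of $T$ passes, each of $M$ machines makes at most $p$ calls. A call may depend on shared randomness, on all answers from earlier passes, and on the same machine's earlier answers in the current pass. The output is a linear combination of the returned features and, if one is supplied, an initial estimate.*

Our algorithm maintains an estimate $h$ and a weighted sum $\theta$ of past residuals. As long as $h$ is poor, adding its residual to $\theta$ increases the correlation of $\theta$ with the target. That correlation is bounded in terms of the log-partition function of $\pi_\theta$. It therefore suffices to add residuals while keeping the log-partition function nearly constant.

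Two kinds of features can make it grow. The first kind is typical under $\pi_\theta$ and slightly correlated with the residual. These features are numerous, but they can be sampled in parallel before the residual is known. The second kind is rare under $\pi_\theta$ and has to be found adaptively. A rare feature matters only if it is strongly correlated with the residual, so finding one reduces the loss substantially. A single machine can handle these.

### 2.2 Sampled features

The sampling oracle gives random features at $\theta=0$ and approaches greedy selection as $\theta$ is scaled up. For a finite dictionary with the uniform prior, it amounts to maximizing $\langle\theta,g\rangle$ plus an independent Gumbel variable for each feature [16]. It is thus residual fitting with a random regularizer. Langevin dynamics, which targets such distributions, has been used to search for Fourier features in [6].

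We compete with the class

$$\mathcal F_\kappa=\Big\{\textstyle\int g\,d\mu(g)\ :\ \mathrm{KL}(\mu\,\|\,\pi)\le\kappa\Big\}.$$

For a finite dictionary with the uniform prior and $\kappa=\log|\mathcal D|$, this is all of $\mathrm{co}(\mathcal D)$.

The main example is the set of ridge features from [18], normalized to unit amplitude:

$$\mathcal F_\Theta=\{a\,\phi(\langle w,x\rangle+b):|a|\le1,\ \|w\|\le s,\ |b|\le t\}.$$

Here $x\in\mathbb R^d$, $\|x\|\le R$, and $\phi$ is $L_\phi$-Lipschitz with $|\phi|\le1$. For cosines, $\kappa$ can be chosen independently of $d$.

**Proposition 1.** *Let $\tilde x=(x,\sqrt{R^2-\|x\|^2})$. Take the features $\sqrt{2e}\cos(\langle w,\tilde x\rangle+b)$, with the prior under which $w\sim N(0,R^{-2}I_{d+1})$ and $b$ is an independent uniform multiple of a right angle. For $\phi=\cos$ and $\kappa=R^2s^2/2+\log4$, we have $\mathrm{co}(\mathcal F_\Theta)\subset\mathcal F_\kappa$.*

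### 2.3 Convergence

The key observation is that one sample, drawn at twice the proposed step, is enough to test whether the step is safe.

**Lemma 2.** *Let $\nu$ be a probability measure and $X$ a bounded measurable function. Draw $\hat g$ from the distribution proportional to $e^{2X}\nu$, and put $D=\mathbf 1\{X(\hat g)\le1\}\log\mathbb E_\nu e^X$. Then*

$$\mathbb E\,e^D\le1+e\sqrt A,\qquad\text{where }A=\mathbb E_\nu\min(1,X_+)^2.$$

The bound does not involve $\sup X$. Steps may therefore change the likelihood of some features by arbitrarily large factors, and this leads to our main result.

**Theorem 3.** *Assume (1). Let $M,p\ge1$, $T\ge2$, $\kappa\ge0$, $\delta\in(0,1)$ and $\bar\kappa=1+\kappa+\log(1/\delta)$. Algorithm 2, started at any $h_0\in\mathrm{co}(\mathcal D)$, is an $(M,p,T)$-algorithm for the sampling oracle. With probability at least $1-\delta$, its output $h\in\mathrm{co}(\mathcal D)$ satisfies*

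$$\mathcal E(h)-\inf_{f\in\mathcal F_\kappa}\mathcal E(f)\le c\,C\left(\frac1{MpT}+\frac{\bar\kappa^2}{pT^3}\right).$$

Once $T\ge\bar\kappa\sqrt M$, this is the sequential rate for $MpT$ features, for every $p$ and without a logarithmic loss.

With the exact oracle, we randomize by adding Gaussian noise to the pseudo-labels. Lemma 2 is then unavailable, and we replace it with a bisection search for points where the maximizer is unstable.

**Theorem 4.** *Let $y$ and a compact dictionary $\mathcal D$ lie in the unit ball of $\mathbb R^m$. Let $\omega\ge\max\{1,\mathbb E\max_{g\in\mathcal D}\langle Z,g\rangle\}$ be given, where $Z\sim N(0,I)$. For $M\ge1$, $T\ge2$ and $p\ge3\lceil\log_2T\rceil+6$, there is an $(M,p,T)$-algorithm for the exact oracle with*

$$\mathbb E\|y-h\|^2-\min_{f\in\mathrm{co}(\mathcal D)}\|y-f\|^2\le c\left(\frac1{MpT}+\frac{\omega^2\log^3(2T)}{pT^2}\right).$$

For $\mathcal F_\Theta$ with the empirical norm, Theorem A.4 allows $\omega=cB$, where $B=1+L_\phi(Rs+t)$. So $\tilde O(B^2M)$ passes give a linear speed-up, independently of the dimension, the sample size and the accuracy.

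### 2.4 Generalization bound

Let $\mathbf z$ consist of $m$ independent examples from a distribution $\rho$ with $\|x\|\le R$ and $|y|\le1$. Write $\mathcal E_\rho$ and $\mathcal E_{\mathbf z}$ for the expected and empirical squared errors, and let $\mathcal F$ be the uniform closure of $\mathrm{co}(\mathcal F_\Theta)$.

**Corollary 5.** *There is a finite $\mathcal D\subset\mathcal F_\Theta$ with $\kappa=\log|\mathcal D|\le(d+2)\log(3B\sqrt m)$ such that, with probability at least $1-2\delta$, Algorithm 2 applied to $\mathcal E_{\mathbf z}$ with the uniform prior and $T\ge2$ satisfies*

$$\mathcal E_\rho(h)-\inf_{\mathcal F}\mathcal E_\rho\le c\left(\frac{B+\sqrt{\log(1/\delta)}}{\sqrt m}+\frac1{MpT}+\frac{\bar\kappa^2}{pT^3}\right).$$

For fixed $B$ and $\delta$, take $T=\lceil\bar\kappa\sqrt M\rceil$ and $p=\lceil\sqrt m/(MT)\rceil$. The excess risk is then $O(m^{-1/2})$ after $O(d\sqrt M\log m)$ passes.

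### 2.5 Algorithm

We divide the loss by $C$, so that $C=1$. By (1), the update

$$\mathrm{Step}(h,g)=h+G_h(g)_+\,(g-h)$$

stays in $\mathrm{co}(\mathcal D)$ and lowers the loss by at least $G_h(g)_+^2/2$. The work is divided into blocks, numbered $k=1,2,\dots$ over the whole run. Block $k$ uses the weight

$$a_k=\frac{k}{2^{15}\beta_k},\qquad\text{where }\beta_k=\frac1{\sqrt M}+\frac{p\bar\kappa}{k}.$$

---

**Algorithm 1** LOCALDESCENT

**Input:** functional $\theta$, estimate $h$, and a list of $Mp$ features

1. For each of the next $p$ block indices $k$:
   - (a) Take the next $M$ listed features $g_{k,1},\dots,g_{k,M}$. Set $h_{k,0}=h$ and $h_{k,j}=\mathrm{Step}(h_{k,j-1},g_{k,j})$.
   - (b) Choose $\hat h_k$ uniformly from $h_{k,0},\dots,h_{k,M-1}$, and set $v_k=-a_k\nabla\mathcal E(\hat h_k)$.
   - (c) Draw $\hat g_k=\mathrm{Sample}(\theta+2v_k)$, and set $I_k=\mathbf 1\{\langle v_k,\hat g_k-\hat h_k\rangle\le1\}$.
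   - (d) Let $h$ be whichever of $h_{k,M}$ and $\mathrm{Step}(\hat h_k,\hat g_k)$ has the smaller loss.
2. Return $\theta+\frac1p\sum_kI_kv_k$, summed over these $p$ blocks, and $h$.

---

**Algorithm 2** PARALLELCONSTRUCTION

**Input:** $h_0\in\mathrm{co}(\mathcal D)$ and parameters $M,p,T,\bar\kappa$

1. Set $\theta=0$ and $h=h_0$.
2. Repeat $\lfloor T/2\rfloor$ times:
   - (a) In one pass, every machine calls $\mathrm{Sample}(\theta)$ $p$ times.
   - (b) In the next pass, one machine updates $(\theta,h)$ by running Algorithm 1 on these features.
3. Return $h$.

---

## 3 Lower bounds

In this section we show that both terms in Theorem 3 are needed, already for the squared loss without noise. The algorithm may use both oracles, arbitrary queries, and any linear refit of the features it finds. The initial estimate is $0$.

**Theorem 6.** *For all $M,p,T\ge1$ and every randomized $(M,p,T)$-algorithm, there are a symmetric dictionary $\mathcal D$ in a Euclidean unit ball, of size $(2MpT)^{O(1)}$ and with the uniform prior, and a target $y\in\mathrm{co}(\mathcal D)$, such that with probability at least $1/2$*

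$$\|y-h\|^2\ge c\left(\frac1{MpT}+\frac1{pT^3}\right).$$

On dictionaries of this size, Theorem 3 is optimal up to a factor $O(\log^2(2MpT))$. Error $O(1/(MpT))$ requires $T=\Omega(\sqrt M)$. In particular, with a single pass, pooling the features of many machines improves the worst-case error by at most a constant factor.

Call an algorithm *span-restricted* if each query is a linear combination of $y$ and the features known to the querying machine. Algorithm 2, with the squared loss and $h_0=0$, is of this kind. For such algorithms the factor $\kappa^2$ is also needed, up to logarithms, when $T\ge\kappa$.

**Proposition 7.** *Let $\kappa\ge4\log(6MpT)$. For every span-restricted $(M,p,T)$-algorithm using the sampling oracle, there are a dictionary in a Euclidean unit ball, a prior, and $y\in\mathcal F_\kappa$, such that with probability at least $1/2$*

$$\|y-h\|^2\ge c\min\left\{\frac1{pT},\ \frac{\kappa^2}{pT^3\log^2(6MpT)}\right\}.$$

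## 4 Discussion

**Scalability.** Our bounds count feature searches and communication rounds. One machine still performs $O(MpT)$ convex updates, so the speed-up in running time is linear only when searches dominate the cost. Every machine has access to the whole loss, whereas the scheme in [18] gives each machine a subsample. We have not optimized the constants, and we make no empirical claims.

**Limitations.** The lower bounds concern black-box access and do not rule out faster methods for a particular known dictionary. For the exact oracle alone we do not determine the optimal rate. Up to logarithms and the Gaussian width, the number of passes needed for a linear speed-up lies between $\sqrt M$ and $M$.

**Other approaches.** Dubois-Taine et al. [11] accelerate the Frank–Wolfe method by calling a linear oracle in parallel at randomly perturbed points, building on randomized smoothing [12]. We use this kind of smoothing in Theorem 4. Ball acceleration reaches accuracy $\epsilon$ in non-smooth optimization with a number of rounds proportional to $\epsilon^{-2/3}$ [5, 8], which corresponds by duality to squared error $T^{-3}$.

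The closest precursor of Theorem 3 is due to Carmon et al. [7]. They minimize a softmax by reusing one Gibbs distribution throughout a ball on which likelihood ratios are bounded. The term $\kappa^2/T^3$ for $p=1$ should be credited to that work. Our contribution is the additional factor $1/p$, obtained by leaving this ball under the protection of Lemma 2, together with the matching lower bound. Charging rejected steps to the decrease of the loss is a perceptron-style argument, and the random choice of $\hat h_k$ is an online-to-batch conversion.

Definition 1 is the intermittent communication model of [19], with a feature oracle in place of stochastic gradients. Dahan et al. [9] also seek round counts that do not grow with the total work, for stochastic gradient methods. Bellet et al. [3] distribute the dictionary and communicate at every greedy step. The obstacles to parallel boosting in [14, 15] concern adversarial weak learners, which may return any sufficiently good hypothesis. Our lower bound uses a randomly oriented chain, as in [17, 19], and decoy features that play the role of the wall function in [5]. We spread each link of the chain over more features than one machine can collect in a pass.

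## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3), 1993.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

[3] A. Bellet, Y. Liang, A. Bagheri Garakani, M.-F. Balcan, and F. Sha. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. arXiv:1404.2644, 2014.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[6] B. Bullins, C. Zhang, and Y. Zhang. Not-so-random features. *ICLR*, 2018.

[7] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

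[8] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

[9] T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.

[10] M. J. Donahue, C. Darken, L. Gurvits, and E. Sontag. Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation*, 13(2), 1997.

[11] B. Dubois-Taine, F. Bach, Q. Berthet, and A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. *NeurIPS*, 2022.

[12] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2), 2012.

[13] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1), 1992.

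[14] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627, 2023.

[15] X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. arXiv:2402.15145, 2024.

[16] C. J. Maddison, D. Tarlow, and T. Minka. A* sampling. *NIPS*, 2014.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

[18] D. Oglic and T. Gärtner. Greedy feature construction. *NIPS*, 2016.

[19] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## A Preliminaries

**Theorem A.1** (Donsker–Varadhan; see [4]). *For bounded measurable $U$, $\int U\,d\mu\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^U$.*

**Theorem A.2** (Ville). *A non-negative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.*

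**Theorem A.3** (Gaussian concentration; see [4]). *If $F$ is $1$-Lipschitz and $Z\sim N(0,I)$, then $\mathbb P[F(Z)>\mathbb EF(Z)+u]\le e^{-u^2/2}$ for $u\ge0$.*

The last result is the standard consequence of the contraction and risk bounds in [2].

**Theorem A.4.** *If $\|x_i\|\le R$ and $Z\sim N(0,I_m)$, then $\mathbb E\sup_{g\in\mathcal F_\Theta}m^{-1/2}\sum_iZ_ig(x_i)\le cB$. In the setting of Section 2.4, with probability at least $1-\delta$,*

$$\sup_{\mathcal F}|\mathcal E_\rho-\mathcal E_{\mathbf z}|\le c\big(B+\sqrt{\log(1/\delta)}\big)/\sqrt m.$$

## B Proofs

### B.1 Proof of Proposition 1

If $w'\sim N((w,0),R^{-2}I)$, then $\langle w',\tilde x\rangle\sim N(\langle w,x\rangle,1)$. Hence

$$\mathbb E\cos(\langle w',\tilde x\rangle+b)=e^{-1/2}\cos(\langle w,x\rangle+b).$$

For $|a|\le1$, the function $a\cos(u+b)$ is $\sqrt2$ times a convex combination of $\pm\cos u$ and $\pm\sin u$. Each element of $\mathcal F_\Theta$ is therefore represented by a product measure with relative entropy at most $R^2s^2/2+\log4$. Convexity of the relative entropy extends this to the convex hull. ∎

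### B.2 Proof of Lemma 2

Let $V=\mathbb E_\nu e^{2X}$ and $q=\mathbb P[X(\hat g)\le1]$. Then $q\le\min(1,e^2/V)\le e/\sqrt V$. Since $e^x-1\le\min(1,x_+)e^x$ for all real $x$, the Cauchy–Schwarz inequality gives $\mathbb E_\nu e^X-1\le\sqrt{AV}$. Thus

$$\mathbb Ee^D=1+q(\mathbb E_\nu e^X-1)\le1+e\sqrt A.\qquad∎$$

### B.3 Proof of Theorem 3

There are $N=p\lfloor T/2\rfloor\ge pT/3$ blocks. Fix $f=\int g\,d\mu\in\mathcal F_\kappa$. Let $h_k$ be the estimate after block $k$, and put $\Delta_k=\mathcal E(h_k)-\mathcal E(f)$. This sequence is non-increasing, and $\Delta_0\le\int G_{h_0}\,d\mu\le1$. With $\theta$ denoting the functional in force during block $k$, define

$$X_k=a_kG_{\hat h_k},\qquad D_k=I_k\log\mathbb E_{\pi_\theta}e^{X_k},\qquad\xi_{k,j}=\min\big(1,a_kG_{h_{k,j-1}}(g_{k,j})_+\big)^2.$$

Put $S_n=\sum_{k\le n}2a_k^2(\Delta_{k-1}-\Delta_k)$. The updates in line (a) of Algorithm 1 lower the loss by at least $\sum_j\xi_{k,j}/(2a_k^2)$. If $I_k=0$, the update from $\hat h_k$ in line (d) lowers it by at least $1/(2a_k^2)$. Hence

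$$\sum_{k\le n}\sum_{j\le M}\xi_{k,j}\le S_n\qquad\text{and}\qquad\sum_{k\le n}(1-I_k)\le S_n.\tag{2}$$

*Step 1: the potential.* Let $U_n=\frac1p\sum_{k\le n}I_kX_k$, and let $n_0$ be the largest multiple of $p$ strictly below $n$. The distribution $\pi_\theta$ in force during blocks $n_0+1,\dots,n$ is proportional to $e^{U_{n_0}}\pi$. Hölder's inequality with $p$ equal exponents, padded with constant factors if necessary, gives

$$\log\mathbb E_\pi e^{U_n}-\log\mathbb E_\pi e^{U_{n_0}}\le\frac1p\sum_{n_0<k\le n}D_k.$$

By convexity, $\int X_k\,d\mu\ge a_k(\mathcal E(\hat h_k)-\mathcal E(f))\ge a_k\Delta_k$. Summing the display over passes and applying Theorem A.1, we obtain

$$\sum_{k\le n}I_ka_k\Delta_k\le p\kappa+\sum_{k\le n}D_k.\tag{3}$$

*Step 2: its growth.* Reveal each listed feature only when it is used. Given the past, $g_{k,j}$ has law $\pi_\theta$. Let $A_{k,j}$ be the conditional mean of $\xi_{k,j}$, and put $\lambda=M^{-1/2}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp(\lambda A_{k,j}/2-\lambda\xi_{k,j})$ has conditional mean at most $1$.

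Now condition on everything up to the end of line (a) in block $k$. Lemma 2 and the inequality $e\sqrt A/M\le\lambda A/2+e^2/(2\lambda M^2)$ give

$$\mathbb E\,e^{D_k}\le1+\frac eM\sum_j\sqrt{A_{k,j}}\le\exp\Big(\frac\lambda2\sum_jA_{k,j}+4\lambda\Big).$$

Multiplying these factors shows that $\exp\sum_{k\le n}(D_k-\lambda\sum_j\xi_{k,j}-4\lambda)$ is a supermartingale. It does not depend on $f$. By Theorem A.2, (2) and (3), with probability at least $1-\delta$, for all $n\le N$ and all $f\in\mathcal F_\kappa$,

$$\sum_{k\le n}I_ka_k\Delta_k\le p\bar\kappa+\frac{4n+S_n}{\sqrt M}.\tag{4}$$

*Step 3: the rate.* We show that (4) implies $\Delta_n\le\epsilon_n:=2^{22}\beta_n^2/n$ for $1\le n\le N$. The definitions give

$$a_k^2\epsilon_k=k/256,\qquad a_k\epsilon_k=128\beta_k.$$

The sequence $a_k$ increases and $a_k/k^2$ decreases. With $a_0=0$, it follows that $0\le a_k^2-a_{k-1}^2\le4a_k^2/k$. Since $k^3\epsilon_k$ increases, $\epsilon_{k-1}\le8\epsilon_k$ for $k\ge2$. Also $\Delta_0\le\epsilon_1$.

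Suppose that $n\ge1$ is the first index with $\Delta_n>\epsilon_n$. Then $\Delta_k>0$ for all $k\le n$, and summation by parts gives

$$S_n\le2\sum_{k\le n}(a_k^2-a_{k-1}^2)\Delta_{k-1}\le64\sum_{k\le n}\frac{a_k^2\epsilon_k}k=\frac n4.$$

By (2), at least $n/4$ indices $k\in(n/2,n]$ have $I_k=1$. Each of them has $a_k\ge a_n/4$ and $\Delta_k>\epsilon_n$. The left side of (4) therefore exceeds $na_n\epsilon_n/16=8n\beta_n$. The right side is at most $5n\beta_n$, a contradiction. Consequently

$$\Delta_N\le2^{23}\left(\frac1{MN}+\frac{p^2\bar\kappa^2}{N^3}\right),$$

and $N\ge pT/3$ completes the proof. ∎

### B.4 Proof of Theorem 4

Write $g(x)=\mathrm{Exact}(x)$ and $\sigma(x)=\langle x,g(x)\rangle$. Let $\zeta=Z+\tau Z'$, where $Z,Z'\sim N(0,I)$ and $\tau\sim\mathrm{Unif}[0,1]$ are independent. The potential $H(\theta)=\mathbb E\sigma(\theta+\zeta)$ is convex. It satisfies $H(0)\le2\omega$, and $H(\theta)\ge\langle\theta,f\rangle$ for $f\in\mathrm{co}(\mathcal D)$. Put

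$$J=\lceil\log_2T\rceil,\quad L=3J+6,\quad W=\omega+\sqrt{2\log(2T)},\quad\Gamma=2^{12}W(J+1).$$

**Lemma B.1.** *Given $\theta$ and $v$, a randomized procedure with $L$ exact calls returns features such that the orthogonal projection $P$ onto their span satisfies*

$$H(\theta+v)-H(\theta)\le\mathbb E\langle v,g(\theta+\zeta)\rangle+\Gamma\,\mathbb E\|Pv\|^2+1/T.$$

*Proof.* Define

$$Y(x)=\langle v,g(x+v)-g(x)\rangle\ge0,\qquad\ell(x)=\|g(x+v)-g(x)\|\le2,\qquad q(x)=Y(x)/\ell(x),$$

with $0/0=0$. Since $\sigma(x+v)-\sigma(x)\le\langle v,g(x)\rangle+Y(x)$, it suffices to bound $\mathbb EY(\theta+\zeta)$. *Testing* $x$ means calling the oracle at $x$ and $x+v$. Every tested point has $q(x)\le\|Pv\|$.

The procedure draws $Z,Z'$ and puts $x_\tau=\theta+Z+\tau Z'$. The slope $\psi(\tau)=\langle g(x_\tau),Z'\rangle$ is non-decreasing in $\tau$. The procedure then does the following.

1. It draws $U$ uniformly from $[-W,W]$ and bisects $[-1,2]$ a total of $J+2$ times, keeping the right half exactly when $\psi(\text{midpoint})\le U$. Let $\tau^*$ be the final left endpoint.
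2. For each $u\in\{1,1/2,\dots,2^{-J}\}$, it tests $x_{\tau_u}$, with $\tau_u$ uniform on $[\tau^*-2u,\tau^*+2u]$.
3. It tests $x_\tau$ for one $\tau$ uniform on $[0,1]$.

This takes $L$ calls. We split $\mathbb EY(x_\tau)$, for uniform $\tau\in[0,1]$, according to $q=q(x_\tau)$, using $Y\le2q$. The range $q\le2^{-J}/8$ contributes at most $1/(4T)$. In the range $q>1/8$ we have $Y\le16q^2$, so by item 3 it contributes at most $16\,\mathbb E\|Pv\|^2$.

In the remaining range, $Y\le1/4$, and one of the scales in item 2 satisfies $8q\le u<16q$. Call such a $\tau$ *good* if $|\langle g(x_\tau+v)-g(x_\tau),Z'\rangle|\ge\ell/4$. Given $\tau$ and $x_\tau$, the vector $Z'$ is Gaussian with covariance $I/(1+\tau^2)$. The inner product thus has density at most $1/\ell$, and $\tau$ is good with conditional probability at least $1/2$.

Suppose that $\tau$ is good and the inner product is positive. From $\langle g(x_\tau+v),x_\tau\rangle\ge\sigma(x_\tau)-Y$ we get

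$$u\,\psi(\tau+u)\ge\sigma(x_{\tau+u})-\sigma(x_\tau)\ge-Y+u\,\psi(\tau)+u\ell/4.$$

As $Y/u\le\ell/8$, this gives $\psi(\tau+u)-\psi(\tau)\ge\ell/8$. A negative inner product gives $\psi(\tau)-\psi(\tau-u)\ge\ell/8$ in the same way.

By Theorem A.3, the event $\mathcal A=\{\max_g|\langle g,Z'\rangle|\le W\}$ fails with probability at most $1/T$. Fix $Z,Z'$ in $\mathcal A$ and a good $\tau$. With probability at least $\ell/(16W)$ we have $\psi(\tau-u)<U<\psi(\tau+u)$. In that case the final bisection interval, of length at most $u$, meets $[\tau-u,\tau+u]$, so $|\tau^*-\tau|\le2u$. The conditional density of $\tau_u$ at $\tau$ is therefore at least $\ell/(64Wu)$. Since $q^2\ell/(64Wu)\ge Y/(1024W)$, integrating over good $\tau$ yields

$$(J+1)\,\mathbb E\|Pv\|^2\ge\sum_u\mathbb E\,q(x_{\tau_u})^2\ge\frac{\mathbb E[Y\mathbf 1_{\rm good}\mathbf 1_{\mathcal A}]}{1024W}.$$

The remaining range thus contributes at most $2\,\mathbb E[Y\mathbf 1_{\rm good}]\le2048W(J+1)\mathbb E\|Pv\|^2+1/(2T)$. Adding the three contributions proves the lemma. ∎

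*The algorithm.* We alternate passes as in Algorithm 2, starting from $\theta=0$. The estimate is now the projection of $y$ onto the span of all features processed so far. In a parallel pass, the machines return $g(\theta+\zeta)$ for independent copies of $\zeta$. A local pass consists of $p'=\lfloor p/L\rfloor$ blocks.

Block $k$ adds $M'=ML$ listed features one at a time. It chooses $\hat r_k$ uniformly among the $M'$ residuals that precede these additions, and sets $v_k=\alpha k\hat r_k$ with $\alpha=1/(24\Gamma)$. It then adds the features from Lemma B.1, applied to $(\theta,v_k)$. At the end of the pass, $\theta$ is increased by the average of its $p'$ vectors $v_k$.

*The analysis.* Let $f$ be the best approximation of $y$ in $\mathrm{co}(\mathcal D)$, and let $N=p'\lfloor T/2\rfloor$. With $r_k$ the residual after block $k$, put

$$\Delta_k=\mathbb E\|r_k\|^2-\|y-f\|^2,\qquad E_k=\alpha^2k^2(\Delta_{k-1}-\Delta_k).$$

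We may assume $\Delta_N>0$. Every projection residual $r$ satisfies

$$\|r\|^2=\langle r,y\rangle\le\langle r,f\rangle+\tfrac12\big(\|r\|^2+\|y-f\|^2\big),$$

so $\mathbb E\langle v_k,f\rangle\ge\alpha k\Delta_k/2$.

Adding features lowers $\|r\|^2$ by at least the squared norm of the projection of $r$ onto their span. Hence $\mathbb E\|Pv_k\|^2\le E_k$. Each listed feature has the law of $g(\theta+\zeta)$ given the past. Averaging over the $M'$ additions therefore gives $\mathbb E\langle v_k,g(\theta+\zeta)\rangle^2\le E_k/M'$ for a fresh $\zeta$. By Lemma B.1,

$$\mathbb E[H(\theta+v_k)-H(\theta)]\le\sqrt{E_k/M'}+\Gamma E_k+\frac1T\le2\Gamma E_k+\frac1{4\Gamma M'}+\frac1T.$$

Convexity of $H$, together with its two bounds, now yields

$$\frac\alpha2\sum_{k\le N}k\Delta_k\le2p'\omega+\frac NT+\frac N{4\Gamma M'}+2\Gamma\sum_{k\le N}E_k.$$

Summation by parts and $\Delta_0\le1$ give $\sum E_k\le\alpha^2(1+3\sum k\Delta_k)$. Since $6\Gamma\alpha^2=\alpha/4$ and $N/T\le p'/2$, we obtain

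$$\frac{\alpha N^2}8\Delta_N\le\frac\alpha4\sum_{k\le N}k\Delta_k\le3p'\omega+\frac N{4\Gamma M'}.$$

Thus $\Delta_N\le576\,\Gamma\omega p'/N^2+48/(M'N)$. The theorem follows from $p'\ge p/(2L)$ and $N\ge p'T/3$. ∎

### B.5 Proof of Corollary 5

Cover the ranges of $w$ and $b$ by nets of relative precision $1/(B\sqrt m)$, and take amplitudes $\pm1$. This gives at most $2(3B\sqrt m)^{d+1}$ features. Every element of $\mathcal F$ is within $m^{-1/2}$ of their convex hull in the uniform norm, which changes the squared error by at most $4m^{-1/2}$. Apply Theorem 3 to $\mathcal E_{\mathbf z}$ with $C=8$. The output lies in $\mathcal F$, so Theorem A.4 gives the claim. ∎

### B.6 Proof of Theorem 6

Put $Q=MpT$. It suffices to prove each term separately. For the first, take $2Q$ orthonormal vectors and their negatives, and let $y$ be the average of the $2Q$ vectors. At least $Q$ directions are never returned, so the squared error is at least $1/(4Q)$.

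*The construction.* For the second term, let $n=1536p$ and $K=(1536Q)^{400}$. Draw independent $N(0,I/m)$ vectors $e_{l,j}$, for $0\le l\le T$ and $1\le j\le n$, and $u_1,\dots,u_K$. Put $\bar e_l=\frac1n\sum_je_{l,j}$. The dictionary consists of

- the decoys $\pm u_i$;
- for $1\le l\le T$, layer $l$, made of the features $\pm(\bar e_{l-1}-e_{l,j})$;
- layer $T+1$, made of $\pm\bar e_T$.

It has at most $3K$ elements. Ties are broken in a fixed order, with decoys first. The target $y=\bar e_0/(T+1)$ is in the convex hull, because the layer averages $\bar e_{l-1}-\bar e_l$ and $\bar e_T$ sum to $\bar e_0$. The instance given to the algorithm is this one scaled by $1/2$. We omit that factor until the end, since it can be absorbed into the queries.

Fix the algorithm's own randomness. Consider the *censored run*, in which the oracles in pass $t$ use only the set $\mathcal D_t$ of decoys and layers $1,\dots,t$. For a query $\theta$ in pass $t$, put

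$$\eta=\|\theta\|\sqrt{(\log K)/m},\qquad\sigma=\max_{g\in\mathcal D_t}\langle\theta,g\rangle.$$

Let $S$ be the set of indices $j$ of the layer-$t$ features that the querying machine has already received, so $|S|\le p$. We claim that, with probability at least $0.99$, all queries satisfy:

1. $\sigma\ge\eta$;
2. $|\langle\theta,e_{l,j}\rangle|\le\eta/8$ for all $l>t$ and all $j$;
3. $\big|\frac1n\sum_{j\notin S}\langle\theta,e_{t,j}\rangle\big|\le\eta/16$.

For item 1, fix a call and a hypothetical sequence of dictionary indices for all earlier answers. The resulting query is independent of at least $K/2$ decoy vectors. Each of them has $\langle\theta,u_i\rangle\ge\eta$ with probability at least $K^{-2/3}$. A union bound over calls and sequences bounds the failure probability by $Q(3K)^Q\exp(-K^{1/3}/2)$.

For item 2, the vectors $e_{l,j}$ with $l>t$ are independent of the censored run through pass $t$. The failure probability is at most $2QnTK^{-1/128}$.

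For item 3, condition on the earlier passes, the decoys, and all $e_{l,j}$ with $l<t$. The vectors $e_{t,j}$ are independent of these. Fix one of the at most $(3K)^p\le K^{2p}$ hypothetical index sequences for the machine's earlier answers in this pass. The resulting query depends on layer $t$ only through the $e_{t,j}$ with $j\in S$. Given these, the average in item 3 is a centered Gaussian of variance at most $\|\theta\|^2/(mn)$. It violates the bound with probability at most $2K^{-n/512}=2K^{-3p}$. The total failure probability is at most $2Q/K$. The three failure bounds sum to less than $0.01$, proving the claim.

*Later layers stay hidden.* For all $j$ we have $|\langle\theta,\bar e_{t-1}-e_{t,j}\rangle|\le\sigma$. Averaging over $j\notin S$ and using items 1 and 3 gives $|\langle\theta,\bar e_{t-1}\rangle|\le9\sigma/8$. Hence $|\langle\theta,e_{t,j}\rangle|\le3\sigma$ for all $j$, and

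$$|\langle\theta,\bar e_t\rangle|\le3\sigma p/n+\sigma/16\le\sigma/4.$$

Together with item 2, this shows that every feature outside $\mathcal D_t$ has $\langle\theta,g\rangle\le\sigma/2$.

The uncensored exact oracle therefore gives the censored answer. For the sampling oracle, $\sum_{g\in\mathcal D_t}e^{\langle\theta,g\rangle}\ge\max(K,e^\sigma)$, since the decoys come in opposite pairs. The probability of an answer outside $\mathcal D_t$ is thus at most

$$\frac{(2nT+2)\,e^{\sigma/2}}{\max(K,e^\sigma)}\le\frac{2nT+2}{\sqrt K}\le\frac1{100Q}.$$

Conditionally on lying in $\mathcal D_t$, the answer has the censored law. Coupling the two runs call by call shows that, with probability at least $0.98$, the true run returns only features from $\mathcal D_T$.

*The error.* None of these estimates depends on $m$. Choose $m$ so large that, with probability at least $0.99$, the Gram matrix of all the $e_{l,j}$ and $u_i$ has its spectrum in $[1/2,2]$. Then all features have norm at most $2$.

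Expand in this basis. The coefficients on the $e_{l,j}$ sum to $0$ for each feature in $\mathcal D_T$, and to $1/(T+1)$ for $y$. There are $n(T+1)$ such coefficients, so the Cauchy–Schwarz inequality gives

$$\|y-h\|^2\ge\frac1{2n(T+1)^3}\qquad\text{for all }h\in\mathrm{span}(\mathcal D_T).$$

After scaling by $1/2$, with joint probability at least $0.97$ the instance is valid and the squared error is at least $c/(pT^3)$. Averaging over the algorithm's randomness and then fixing the instance completes the proof. ∎

### B.7 Proof of Proposition 7

Put $Q=MpT$, $\gamma=(6Q)^{-2}$, $n=4p$, and

$$b=\min\Big\{T,\Big\lfloor\frac{\kappa}{2\log(1/\gamma)}\Big\rfloor\Big\}\ge1,\qquad L=\lceil T/b\rceil.$$

Take orthonormal vectors $e_{0,b,j}$ and $e_{l,i,j}$, for $1\le l\le L$, $1\le i\le b$ and $1\le j\le n$. Let $\bar e_l=\frac1n\sum_je_{l,b,j}$. Level $(l,i)$ consists of the features $\pm(\bar e_{l-1}-e_{l,i,j})$, each of prior mass $\gamma^{b+i}$. The final level $(L+1,1)$ consists of $\pm\bar e_L$, each of mass $\gamma^{b+1}$. There are at most $18Q$ of these features. The zero feature receives the remaining mass, which is at least $1/2$.

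The target $y=\bar e_0/(L+1)$ is a mixture of features of mass at least $\gamma^{2b}$. Hence $y\in\mathcal F_\kappa$.

Order the levels lexicographically. Consider a query $\theta$ in pass $t$, let $(l,i)$ be the $t$-th level, and suppose that no earlier answer came from a level later than the number of its pass. By the span restriction, $\theta$ is orthogonal to the basis vectors of all later levels and to all but at most $p$ of the $e_{l,i,j}$.

A feature of level $(l,i')$ with $i'>i$ has the same score $\langle\theta,g\rangle$ as some unseen feature of level $(l,i)$, and at most $\gamma$ times its mass. It is therefore drawn with probability at most $\gamma$.

For the other later features, let $\sigma$ be the largest score in level $(l,i)$. An unseen index gives $|\langle\theta,\bar e_{l-1}\rangle|\le\sigma$, so $|\langle\theta,e_{l,i,j}\rangle|\le2\sigma$ for all $j$. Thus $|\langle\theta,\bar e_l\rangle|\le\sigma/2$, and every feature with first index above $l$ has score at most $\sigma/2$. It is drawn with probability at most

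$$\frac{\gamma^{b+1}e^{\sigma/2}}{1/2+\gamma^{2b}e^\sigma}\le\gamma.$$

Since $Lb\ge T$, a union bound shows that the final level is never returned, with probability at least $1-18Q^2\gamma=1/2$. Summing coordinates as in the previous proof then gives

$$\|y-h\|^2\ge\frac1{n(Lb+1)(L+1)^2}\ge\frac{c\,b^2}{pT^3}.$$

Scaling the instance by $1/\sqrt2$ places the dictionary in the unit ball and proves the claim. ∎
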